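# Class-Based Joint Source-Channel Coding: The Exact Expurgated Exponent of i.i.d. and Constant-Composition Ensembles on Positive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random joint source-channel codes whose codeword distribution depends on the source type. For discrete memoryless channels with positive transition probabilities, we find the exact error exponent after the best expurgation that keeps a subexponential fraction of the codewords. It is the same for i.i.d. and constant-composition codewords. With two classes it is at least the known two-class expurgated exponent and Csiszár's random-coding exponent. On ternary channels it can be arbitrarily close to twice the larger of these, even after both are optimized.

## I. Introduction

Gallager's source-channel bound [2] uses one codeword distribution for all messages, whereas Csiszár's [3] lets the distribution vary with the source type. Zhong et al. [4] showed that this can be a strict improvement. Tauste Campo et al. [5] obtained the whole improvement with two classes of i.i.d. codewords.

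For low rates, Csiszár [6] gave two expurgated exponents, one with and one without partitioning. They were revisited in [7], [8]. Moeini and Guillén i Fàbregas [1] recently derived a two-class i.i.d. expurgated exponent that is never below the single-class one. They left open whether it is ever larger.

The analysis in [1] makes two concessions. It uses i.i.d. rather than constant-composition codewords, and it charges each class for its worst competitor. We ask what these concessions cost. What is the best exponent contained in this ensemble, and would constant composition give more?

For channels with positive entries we obtain an exact answer. The i.i.d. ensemble loses nothing, but the bound of [1] can lose a factor approaching two. We also determine the exact single-class exponent, and settle the question left open in [1] on the ternary channel family studied there. Our converse covers all subexponential expurgations and all decoders. It is not a converse for arbitrary codes.

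The closest results concern channel coding. Our formula extends an exponent of Csiszár and Körner [9], whose packing condition we use. Somekh-Baruch et al. [10] proved that exponent tight for a particular sequentially generated ensemble, and Tamir et al. [11] studied how rarely a random code beats its typical exponent. Our greedy increments are those that Barman and Fawzi [12] use for the success probability of a channel code. Our use of concentration follows the idea of the blowing-up lemma [13, Ch. 5]. Proofs are collected in Section V.

## II. Preliminaries

A memoryless source $P_V$, with full support on a finite alphabet $\mathcal V$ of size at least two, emits $k=\lfloor tn\rfloor$ symbols. They are sent in $n$ uses of a discrete memoryless channel $W:\mathcal X\to\mathcal Y$, with average error probability $p_e$. We call $W$ *positive* if all its entries are positive. Logarithms are natural. The symbols $\doteq$, $\dot\le$, $\dot\ge$ hide factors $e^{o(n)}$ that are uniform over all types and distributions involved.

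Source type $P_i$ contains $M_i$ sequences, each of probability $p_i$. With
$$R_i=tH(P_i),\qquad F_i=tD(P_i\|P_V),$$
we have $M_i\doteq e^{nR_i}$ and $p_i\doteq e^{-n(F_i+R_i)}$. Let $E_s(\rho)=(1+\rho)\log\sum_vP_V(v)^{1/(1+\rho)}$. For $0\le R\le t\log|\mathcal V|$, the source exponent is the convex function
$$F(R)=\min_{P:\,tH(P)\ge R}tD(P\|P_V)=\sup_{\rho\ge0}\{\rho R-tE_s(\rho)\}. \tag{1}$$
In particular, $F_i\ge F(R_i)$.

Let $E_0(\rho,Q)=-\log\sum_y\big(\sum_xQ(x)W(y|x)^{1/(1+\rho)}\big)^{1+\rho}$ and $E_0(\rho)=\max_QE_0(\rho,Q)$. We use the standard inequalities [13, Prob. 10.24]
$$E_0(\rho,Q)\le\min_{\tilde W}\{D(\tilde W\|W|Q)+\rho I(Q,\tilde W)\}\le E_0(\rho),\qquad\rho\ge0. \tag{2}$$
Put $d_B(x,\bar x)=-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$ and $K_\rho(x,\bar x)=e^{-d_B(x,\bar x)/\rho}$. For $\rho\ge1$, define
$$E_{\rm x}(Q,\bar Q,\rho)=-\rho\log Q^{\mathsf T}K_\rho\bar Q,\qquad E_{\rm x}(\rho)=\max_QE_{\rm x}(Q,Q,\rho),$$
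$$E'_{\rm x}(\mathcal Q,\rho)=\max_{Q\in\mathcal Q}\min_{\bar Q\in\mathcal Q}E_{\rm x}(Q,\bar Q,\rho),$$
$$E^{\rm w}_{\rm x}(\rho)=\max_Q\min_{\bar Q}\Big\{-\rho\sum_xQ(x)\log(K_\rho\bar Q)(x)\Big\}.$$
The known exponents are as follows, where an overline denotes the concave hull over the indicated range of $\rho$:
$$E^{\rm r}=\max_{0\le\rho\le1}\{\overline E_0(\rho)-tE_s(\rho)\},\qquad E^{\rm sc}=\sup_{\rho\ge1}\{E_{\rm x}(\rho)-tE_s(\rho)\},$$
$$E^{\rm w}=\sup_{\rho\ge1}\{\overline E{}^{\rm w}_{\rm x}(\rho)-tE_s(\rho)\},\qquad E^{\rm mc}=\sup_{|\mathcal Q|\le2}\ \sup_{\rho\ge1}\{\overline E{}'_{\rm x}(\mathcal Q,\rho)-tE_s(\rho)\}.$$
Here $E^{\rm r}$ is Csiszár's random-coding exponent in the form of [4]. The exponents $E^{\rm sc}$ and $E^{\rm w}$ are his first and second expurgated exponents in the forms of [8, Cors. 4 and 2]. Finally, $E^{\rm mc}\ge E^{\rm sc}$ is the optimized exponent of [1].

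**The ensemble.** Each source type $i$ is assigned a distribution $Q_i$, which may depend on $n$. Types that share a distribution form a *class*. In the spirit of the type duplication of [7], type $i$ receives a *pool* of $L_nM_i$ words, where $L_n\ge2$ is an integer and $\log L_n=o(n)$.

All words are independent, and those in pool $i$ have law $\mu_i$. In the i.i.d. ensemble, $\mu_i=Q_i^n$. In the constant-composition ensemble, $\mu_i$ is uniform on the words of one type within $O(1/n)$ of $Q_i$.

An *expurgation* inspects all the pools and selects $M_i$ entries of pool $i$ as the codewords of source type $i$. Let $p_e^\star$ be the least error probability over all expurgations and decoders. It is a function of the random pools.

## III. The Exact Expurgated Error Exponent

We begin with an identity that compares each message only with its predecessors.

**Lemma 1.** *For any code and any ordering of the messages, the least error probability over all decoders is*
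$$\sum_{\boldsymbol v}\sum_{\boldsymbol y}\min\Big\{P_V^k(\boldsymbol v)W^n(\boldsymbol y|\boldsymbol x_{\boldsymbol v}),\ \max_{\bar{\boldsymbol v}<\boldsymbol v}P_V^k(\bar{\boldsymbol v})W^n(\boldsymbol y|\boldsymbol x_{\bar{\boldsymbol v}})\Big\}, \tag{3}$$
*where an empty maximum is zero.*

For a distribution $P$ of $(X,\bar X,Y)$, put
$$\ell=F_i+R_i-\mathbb E\log W(Y|X),\qquad\bar\ell=F_j+R_j-\mathbb E\log W(Y|\bar X),$$
$$\Phi_{ij}(P)=\max\{\ell,\bar\ell\}-R_i-H(Y|X)+\big[I(\bar X;X,Y)-R_j\big]^+,$$
and define
$$\Gamma_{ij}=\min\big\{\Phi_{ij}(P):\ P_X=Q_i,\ P_{\bar X}=Q_j,\ I(X;\bar X)\le R_j\big\}. \tag{4}$$
Let
$$E_n=\min_{(i,j):\,R_j\le R_i}\Gamma_{ij}, \tag{5}$$
where the pair $(i,i)$ is omitted if $M_i=1$.

**Theorem 1.** *Let $W$ be positive. For every sequence of assignments, in both the i.i.d. and the constant-composition ensemble,*
$$-\frac1n\log p_e^\star-E_n\to0\quad\text{in probability}.$$

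Thus the two ensembles have the same exponent, and pools of twice the required size are as good as any subexponentially larger ones. Define $E_m^\star$ as the supremum of $\liminf_nE_n$ over all sets of at most $m$ distributions and all sequences of assignments from such a set.

The next lemma gives explicit lower bounds. It holds for arbitrary nonnegative values of $F_i,R_i,F_j,R_j$, whether or not they come from source types.

**Lemma 2.** *Let $W$ be positive and $R_j\le R_i$. For every $\rho\ge1$,*
$$\Gamma_{ij}\ge\frac{F_i+F_j}2-\frac{R_i-R_j}2+E_{\rm x}(Q_i,Q_j,\rho)-\rho R_j. \tag{6}$$
*Moreover,*
$$\Gamma_{ij}\ge\min_{l\in\{i,j\}}\ \max_{0\le\rho\le1}\{F_l+E_0(\rho,Q_l)-\rho R_l\}. \tag{7}$$

In (6), the two source exponents are averaged and $\rho$ multiplies only the smaller rate. By contrast, the bound of [1] requires each class to bear the cross term alone.

**Theorem 2.** *For every channel, $E^{\rm w}\le E^{\rm mc}$. For every positive channel, $E_2^\star\ge\max\{E^{\rm mc},E^{\rm r}\}$.*

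The terms with $i\ne j$ cannot be dropped from (5). Take as inputs the two rows and two columns of a $2\times2$ array. The output is a uniform cell of the chosen line, except that with probability $\varepsilon$ it is a uniform cell of the array. Let one nonempty class be uniform on rows and another on columns, with $t\log|\mathcal V|<\log2$. As $\varepsilon\to0$, every $\Gamma_{ii}$ diverges by (6). The terms between the classes stay bounded, as one sees by taking $X,\bar X$ independent and $Y$ their common cell.

## IV. Comparison with Single-Class Coding

The Csiszár–Körner exponent for maximum-likelihood decoding [9], [10] is
$$E_{\rm CK}(R,Q)=\min\big\{D(P_{Y|X}\|W|Q)+[I(\bar X;X,Y)-R]^+\big\}.$$
The minimum is over $P$ with $P_X=P_{\bar X}=Q$, $I(X;\bar X)\le R$ and $\mathbb E\log W(Y|\bar X)\ge\mathbb E\log W(Y|X)$. With one class, the terms between different source types cause no loss.

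**Theorem 3.** *Let $W$ be positive. Then*
$$E_1^\star=\max_Q\min_R\{F(R)+E_{\rm CK}(R,Q)\},$$
*and for every $m$,*
$$E_m^\star\le\min_R\Big\{F(R)+\max_QE_{\rm CK}(R,Q)\Big\}\le2E_1^\star. \tag{8}$$

### A. Ternary Examples

The numerical examples in [1] use the channel
$$W_{\varepsilon,\delta}=\begin{pmatrix}1-2\varepsilon&\varepsilon&\varepsilon\\ \varepsilon&1-2\varepsilon&\varepsilon\\ \delta&\delta&1-2\delta\end{pmatrix}$$
with $\delta=0.1$. This family already separates the exact exponent from the known ones.

**Theorem 4.** *For every $\delta\in(0,1/4]$ and $\eta\in(0,1)$, there are a ternary source, a rate $t$ and an $\varepsilon>0$ such that, on $W_{\varepsilon,\delta}$,*
$$E_2^\star\ge(2-\eta)\max\{E^{\rm r},E^{\rm sc},E^{\rm w},E^{\rm mc}\}>0.$$
*If $\delta=1/4$, we may also require $E_2^\star\ge(2-\eta)E_1^\star$. Hence the factor two in (8) is sharp.*

As $\varepsilon\to0$, a prefix announcing the class also becomes cheap; compare the remark on zero-error capacity in [15]. Theorem 4 shows that the i.i.d. ensemble contains the gain without any added prefix.

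The same family answers the question left open in [1].

**Theorem 5.** *For every $\delta\in(0,1/4)$, there are a binary source and a rate $t$ such that $E^{\rm sc}<E^{\rm w}\le E^{\rm mc}$ on $W_{\varepsilon,\delta}$ for all sufficiently small $\varepsilon\ge0$.*

Three inputs are the fewest possible here, since $E^{\rm mc}=E^{\rm sc}$ for binary inputs [1].

## V. Proofs

We use two properties of the laws $\mu_i$. First, they are permutation invariant. Hence, if $\boldsymbol X\sim\mu_i$ and $\boldsymbol z$ is fixed with type $P_Z$, then up to polynomial factors
$$\mathbb P[(\boldsymbol X,\boldsymbol z)\text{ has type }P_{XZ}]=\mathbb P[\boldsymbol X\text{ has type }P_X]\,e^{-nI(X;Z)}. \tag{9}$$

Second, suppose that $f$ changes by at most $\kappa$ when one letter changes. The bounded-differences inequalities for independent variables and for random permutations [14] give
$$\mathbb P[|f(\boldsymbol X)-\mathbb Ef(\boldsymbol X)|\ge n\gamma]\le2e^{-cn\gamma^2}, \tag{10}$$
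where $c>0$ depends only on $\kappa$. Call a word of pool $i$ *$\gamma$-typical* if its type is within $\gamma$ of $Q_i$ in total variation. Applying (10) to letter counts bounds the probability of an atypical word.

We also need stability of the constraints in (4).

**Lemma 3.** *Let $W$ be positive. There is a function $\omega(\gamma)$, tending to zero with $\gamma$, with the following property. If $P_X,P_{\bar X}$ are within $\gamma$ of $Q_i,Q_j$ and $I(X;\bar X)\le R_j+\gamma$, then $\Phi_{ij}(P)\ge\Gamma_{ij}-\omega(\gamma)$. In particular, $\Gamma_{ij}$ is continuous in its parameters.*

*Proof.* Pass $X$ and $\bar X$ through independent channels that alter them with probability at most $\gamma$ and produce the marginals $Q_i,Q_j$. This does not increase $I(X;\bar X)$.

If $R_j\ge\sqrt\gamma$, mix in, with weight $\sqrt\gamma$, a distribution whose $(X,\bar X)$-marginal is $Q_i\times Q_j$. By convexity, the mutual information becomes at most $(1-\sqrt\gamma)(R_j+\gamma)\le R_j$. If $R_j<\sqrt\gamma$, replace the $(X,\bar X)$-marginal by $Q_i\times Q_j$. This is a small change by Pinsker's inequality.

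In both cases we reach a feasible point at a distance from $P$ that vanishes uniformly with $\gamma$. Since $W$ is positive, the functions $\Phi_{ij}$ are uniformly equicontinuous in $P$. ∎

### A. Proof of Lemma 1

Fix $\boldsymbol y$ and write $a_{\boldsymbol v}=P_V^k(\boldsymbol v)W^n(\boldsymbol y|\boldsymbol x_{\boldsymbol v})$. Under MAP decoding, this output contributes $\sum_{\boldsymbol v}a_{\boldsymbol v}-\max_{\boldsymbol v}a_{\boldsymbol v}$ to the error probability. Now sum over $\boldsymbol v$ the identity
$$\min\Big\{a_{\boldsymbol v},\max_{\bar{\boldsymbol v}<\boldsymbol v}a_{\bar{\boldsymbol v}}\Big\}=a_{\boldsymbol v}+\max_{\bar{\boldsymbol v}<\boldsymbol v}a_{\bar{\boldsymbol v}}-\max_{\bar{\boldsymbol v}\le\boldsymbol v}a_{\bar{\boldsymbol v}}.\qquad∎$$

### B. Proof of Theorem 1: Achievability

Fix $\gamma>0$ and treat the source types in nondecreasing order of $R_i$. Scan the first $2M_i$ entries of pool $i$ until $M_i$ have been accepted. Accept a word $\boldsymbol x$ if both of the following hold:

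1. It is $\gamma$-typical.
2. For every $j$ and every joint type $P_{X\bar X}$, at most $e^{n(R_j-I(X;\bar X)+\gamma)}$ previously accepted entries of pool $j$ have that joint type with $\boldsymbol x$.

Given the past, the rejection probability is at most an exponentially small $\xi_n$, by (9), (10) and Markov's inequality. The expected number of rejections in pool $i$ is at most $2M_i\xi_n$, so its scan fails with probability at most $2\xi_n$. There are polynomially many pools. Hence all scans succeed with probability tending to one.

Apply (3) in the order of acceptance, and consider a codeword $\boldsymbol x$ of source type $i$. Group the outputs $\boldsymbol y$ by the source type $j$ of a maximizing predecessor $\bar{\boldsymbol x}$ and by the joint type $P$ of $(\boldsymbol x,\bar{\boldsymbol x},\boldsymbol y)$. The pair $(i,j)$ appears in (5).

By condition 2, a group is empty unless $I(X;\bar X)\le R_j+\gamma$. Its size is at most
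$$\min\big\{e^{nH(Y|X)},\ e^{n(R_j-I(X;\bar X)+\gamma+H(Y|X,\bar X))}\big\}\le e^{n(H(Y|X)-[I(\bar X;X,Y)-R_j]^++\gamma)}.$$
Each output in it contributes $\doteq e^{-n\max\{\ell,\bar\ell\}}$. The group therefore contributes $\dot\le\,e^{-n(\Phi_{ij}(P)+R_i-\gamma)}$. Summing over groups and messages and using Lemma 3, we obtain
$$p_e^\star\ \dot\le\ e^{-n(E_n-\gamma-\omega(\gamma))}$$
with probability tending to one. Since $\gamma$ is arbitrary, this proves achievability.

### C. Proof of Theorem 1: Converse

We show that a fresh word almost never avoids a large subset of a pool. The exceptional probability is small enough for a union bound over all selections from two pools.

*Step 1: regularity of the pools.* Let $\gamma_n=((\log L_n+\sqrt n)/n)^{1/4}$. Then $\gamma_n\to0$, while $n\gamma_n^2/(\log L_n+\sqrt n)\to\infty$. With probability tending to one, every pool $j$ has the following two properties.

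- **(a)** Fewer than $M_j/2$ entries fail to be $\gamma_n$-typical.
- **(b)** For all $\boldsymbol x,\boldsymbol y$ and every joint type $P$, the number of entries $\bar{\boldsymbol x}$ for which $(\boldsymbol x,\bar{\boldsymbol x},\boldsymbol y)$ has type $P$ is at most $e^{n([R_j-I(\bar X;X,Y)]^++\gamma_n)}$.

Property (a) follows from (10) and Markov's inequality. In (b), the count is binomial. By (9), the stated threshold $s$ exceeds six times its mean for large $n$, so it is exceeded with probability at most $2^{-s}$. Since $s\ge e^{n\gamma_n}$, a union bound over $j,\boldsymbol x,\boldsymbol y,P$ applies.

Fix a pair $(i,j)$ from (5), and put
$$a=\lceil M_i/2\rceil,\qquad b=\Big\lceil\frac{\min\{M_i,M_j\}}{2(n+1)^{|\mathcal X|}}\Big\rceil .$$
Then $b\le a$. Also $b\doteq e^{nR_j}$, because $R_j\le R_i$. If $i=j$, then $M_i\ge2$ and $a+b\le M_i$.

Call a set $B$ of $b$ entries of pool $j$ *regular* if its words are $\gamma_n$-typical, share one type, and satisfy the counting bounds in (b). Regularity depends only on the words in $B$. Under (a) and (b), the pigeonhole principle shows that every expurgation retains a regular set.

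*Step 2: one fresh word.* For regular $B$, define
$$f_B(\boldsymbol x)=\sum_{\boldsymbol y}\min\Big\{p_iW^n(\boldsymbol y|\boldsymbol x),\ \max_{\bar{\boldsymbol x}\in B}p_jW^n(\boldsymbol y|\bar{\boldsymbol x})\Big\}.$$
We claim that for every $\gamma>0$ there is $c'>0$ such that, for large $n$ and uniformly in $i,j,B$,
$$\mu_i\big\{\boldsymbol x:f_B(\boldsymbol x)<e^{-n(\Gamma_{ij}+R_i+\gamma)}\big\}\le e^{-c'n}. \tag{11}$$

Choose a joint type $P$ within $o(1)$ of a minimizer in (4), such that $P_{\bar X}$ is the type of the words in $B$ and $P_X$ is a most probable type under $\mu_i$. These marginals are within $o(1)$ of $Q_j$ and $Q_i$. Such a $P$ is therefore obtained by altering $o(n)$ letters in a triple of sequences whose joint type approximates the minimizer. It satisfies
$$I(X;\bar X)\le R_j+o(1),\qquad\Phi_{ij}(P)=\Gamma_{ij}+o(1).$$

Let $N(\boldsymbol x)$ count the entries of $B$ that have joint type $P_{X\bar X}$ with $\boldsymbol x$. For $\boldsymbol X\sim\mu_i$, (9) gives
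$$\mathbb EN\doteq e^{n(R_j-I(X;\bar X))}.$$
Property (b), with a constant sequence $\boldsymbol y$, gives
$$\max N\ \dot\le\ e^{n[R_j-I(X;\bar X)]^+}\doteq\mathbb EN.$$
Consequently,
$$\mathbb P[N(\boldsymbol X)\ge\tfrac12\mathbb EN]\ge\frac{\mathbb EN}{2\max N}\ge e^{-o(n)}. \tag{12}$$

Take $\boldsymbol x$ in this event. For each of the $N(\boldsymbol x)$ entries, $\doteq e^{nH(Y|X,\bar X)}$ outputs complete the joint type $P$. By (b), any one output arises from $\dot\le\,e^{n[R_j-I(\bar X;X,Y)]^+}$ entries. The number of distinct outputs is thus
$$\dot\ge\ e^{n(H(Y|X)-[I(\bar X;X,Y)-R_j]^+)}.$$
Each contributes $\dot\ge\,e^{-n\max\{\ell,\bar\ell\}}$ to $f_B(\boldsymbol x)$. Hence $f_B(\boldsymbol x)\ \dot\ge\ e^{-n(\Gamma_{ij}+R_i)}$ on the event in (12).

Changing one letter of $\boldsymbol x$ changes $\log f_B(\boldsymbol x)$ by at most $-\log\min_{x,y}W(y|x)$, which is finite by positivity. The upper tail in (10), together with (12), now forces
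$$\mathbb E\log f_B(\boldsymbol X)\ge-n(\Gamma_{ij}+R_i)-o(n).$$
The lower tail in (10) then gives (11).

*Step 3: all selections.* Fix disjoint sets $A$ and $B$ of positions, of sizes $a$ and $b$, in pools $i$ and $j$. Call $(A,B)$ *exceptional* if $B$ is regular and at least half of the words in $A$ lie in the set in (11). The words in $A$ are independent of one another and of those in $B$. So $(A,B)$ is exceptional with probability at most $2^ae^{-c'na/2}$.

The number of pairs $(A,B)$ is at most
$$\Big(\frac{eL_nM_i}a\Big)^a\Big(\frac{eL_nM_j}b\Big)^b\le e^{a\,o(n)},$$
where we used $b\le a$. Since $a\ge1$ and there are polynomially many $(i,j)$, with probability tending to one no exceptional pair exists.

Now take any expurgation, and a pair $(i,j)$ attaining (5). The expurgation retains a regular set $B$ in pool $j$ and a disjoint set $A$ of size $a$ in pool $i$. Apply Lemma 1 with the messages of $B$ placed first. For every decoder,
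$$p_e\ge\sum_{\boldsymbol x\in A}f_B(\boldsymbol x)\ge\frac a2\,e^{-n(E_n+R_i+\gamma)}\doteq e^{-n(E_n+\gamma)}.$$
Since $\gamma$ is arbitrary, the theorem follows. ∎

### D. Proof of Lemma 2

Let $P$ be feasible in (4). Replace the maximum in $\Phi_{ij}$ by the average and drop the positive part. Gibbs' inequality gives
$$-H(Y|X,\bar X)-\tfrac12\mathbb E\log[W(Y|X)W(Y|\bar X)]\ge\mathbb Ed_B(X,\bar X),$$
and hence
$$\Phi_{ij}(P)\ge\tfrac12(F_i+F_j-R_i-R_j)+\mathbb Ed_B(X,\bar X)+I(X;\bar X).$$
The constraint implies $I(X;\bar X)\ge\rho I(X;\bar X)-(\rho-1)R_j$. A second use of Gibbs' inequality gives $\mathbb Ed_B+\rho I(X;\bar X)\ge E_{\rm x}(Q_i,Q_j,\rho)$. This proves (6).

For (7), write
$$D=D(P_{Y|X}\|W|Q_i),\qquad\bar D=D(P_{Y|\bar X}\|W|Q_j),$$
and put $\alpha=I(X;Y)-R_i$ and $\bar\alpha=I(\bar X;Y)-R_j$. Then
$$\Phi_{ij}(P)\ge\max\{F_i+D,\ F_j+\bar D+\alpha-\bar\alpha\}+[\bar\alpha]^+. \tag{13}$$
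If $\bar\alpha\ge\alpha$, this is at least $F_i+D+[\alpha]^+$. Otherwise it is at least $F_j+\bar D+[\bar\alpha]^+$. Now use $[u]^+\ge\rho u$ for $0\le\rho\le1$, and (2). ∎

### E. Proof of Theorem 2

Let $\nu_\rho=\min_Q\max_{\bar Q}Q^{\mathsf T}K_\rho\bar Q$, with minimizer $Q_\rho$. Choosing $Q=Q_\rho$ and using Jensen's inequality gives $E^{\rm w}_{\rm x}(\rho)\ge-\rho\log\nu_\rho$. By the minimax theorem, some $\bar Q$ has $(K_\rho\bar Q)(x)\ge\nu_\rho$ for all $x$, which gives the reverse inequality. Thus
$$E^{\rm w}_{\rm x}(\rho)=-\rho\log\nu_\rho. \tag{14}$$
If $Q_\rho\in\mathcal Q$, then $E'_{\rm x}(\mathcal Q,\rho)\ge E^{\rm w}_{\rm x}(\rho)$. The concave hull is a supremum over two-point combinations, so $E^{\rm w}\le E^{\rm mc}$.

Next, average (6) over two values $\rho_i,\rho_j\ge1$ and use $R_j\le R_i$. This gives
$$\Gamma_{ij}\ge\frac12\big[F_i+E_{\rm x}(Q_i,Q_j,\rho_i)-\rho_iR_i\big]+\frac12\big[F_j+E_{\rm x}(Q_i,Q_j,\rho_j)-\rho_jR_j\big]. \tag{15}$$
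Fix $\mathcal Q$ with $|\mathcal Q|\le2$, and let $\rho=\lambda\rho'+(1-\lambda)\rho''$ with $\rho',\rho''\ge1$ and $\lambda\in[0,1]$. For each type $i$, choose $\rho_i\in\{\rho',\rho''\}$ to maximize $E'_{\rm x}(\mathcal Q,\rho_i)-\rho_iR_i$. Let $Q_i$ attain the maximum defining $E'_{\rm x}(\mathcal Q,\rho_i)$. By (1), each bracket in (15) is at least
$$\lambda E'_{\rm x}(\mathcal Q,\rho')+(1-\lambda)E'_{\rm x}(\mathcal Q,\rho'')-tE_s(\rho).$$
Hence $E_2^\star\ge E^{\rm mc}$. The same assignment, with $E_0$ and (7) in place of $E'_{\rm x}$ and (15), gives $E_2^\star\ge E^{\rm r}$. ∎

### F. Proof of Theorem 3

Taking $\bar X$ to be a conditionally independent copy of $X$ given $Y$ shows that
$$E_{\rm CK}(R,Q)\le\min_{\tilde W:\,I(Q,\tilde W)\le R}D(\tilde W\|W|Q). \tag{16}$$
Let $Q_i=Q_j=Q$ and $R_j\le R_i$. We claim that
$$\Gamma_{ij}\ge\min\Big\{F_i+E_{\rm CK}(R_i,Q),\ \frac{F_i+F_j}2+E_{\rm CK}\Big(\frac{R_i+R_j}2,Q\Big)\Big\}. \tag{17}$$

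Let $P$ be feasible in (4), with $D,\bar D$ as in (13). If $I(X;Y)\le R_i$, then (13) and (16) bound $\Phi_{ij}(P)$ below by the first term in (17).

Otherwise, put $T=D+I(\bar X;X,Y)$ and $\bar T=\bar D+I(X;\bar X,Y)$. Directly from its definition, $\Phi_{ij}(P)$ is at least each of
$$F_i+D,\qquad F_i+T-R_j,\qquad F_j+\bar T-R_i.$$
The last of these is at least $F_j+\bar D$, since $I(X;Y)>R_i$. Therefore
$$\Phi_{ij}(P)\ge\frac{F_i+F_j}2+\max\Big\{\frac{D+\bar D}2,\ \frac{T+\bar T}2-\frac{R_i+R_j}2\Big\}. \tag{18}$$

Average $P$ with its image under the exchange of $X$ and $\bar X$. The result is feasible for $E_{\rm CK}((R_i+R_j)/2,Q)$. Both $D$ and $T$ are convex in $P$, the latter because it is the divergence of $P$ from $Q(x)Q(\bar x)W(y|x)$. So the objective at the averaged distribution is at most the maximum in (18). This proves (17).

The definitions give $\Gamma_{ii}\le F_i+E_{\rm CK}(R_i,Q_i)$, and (17) turns this into an equality. By Lemma 3, $E_{\rm CK}$ is therefore continuous. It is also nonincreasing in $R$.

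For one class, (17) and the convexity of $F$ give $E_n\ge\min_R\{F(R)+E_{\rm CK}(R,Q)\}$. Source types with $M_i\ge2$ are asymptotically dense, so the diagonal terms give the matching upper limit. The diagonal terms likewise give the first inequality in (8).

The second inequality follows the comparison with separate coding in [4]. Let $U$ be the middle term of (8), and let $R'$ be the largest rate in $[0,t\log|\mathcal V|]$ with $F(R')\le U/2$. Some $Q$ has $E_{\rm CK}(R',Q)\ge U/2$. For this $Q$, the channel term is at least $U/2$ when $R\le R'$, and the source term exceeds $U/2$ when $R>R'$. Hence $E_1^\star\ge U/2$. ∎

### G. Proof of Theorem 4

*The limiting channel.* Consider $W_{0,\delta}$, with letters $1,2,3$, and put $z=\delta^{1/(2\rho)}$. Describe $Q$ by $r=Q(3)$ and $u=Q(1)-Q(2)$, and similarly for $\bar Q$. Then
$$2Q^{\mathsf T}K_\rho\bar Q=1+u\bar u+(2z-1)(r+\bar r)+(3-4z)r\bar r, \tag{19}$$
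which is nondecreasing in $z$. Let $\rho_*=\log(1/\delta)/\log4\ge1$, the value at which $z=1/2$. Minimizing (19) with $Q=\bar Q$ gives
$$g(\rho):=E_{\rm x}(\rho)-\rho\log2=\begin{cases}-\rho\log\Big(1-\dfrac{(1-2z)^2}{3-4z}\Big),&1\le\rho\le\rho_*,\\[2mm]0,&\rho\ge\rho_*.\end{cases} \tag{20}$$

Extend $g$ to $[0,1]$ by $g(\rho)=E_0(\rho)-\rho\log2$, noting that $E_0(1)=E_{\rm x}(1)$. Let $G=\max g$, attained at some $\hat\rho\le\rho_*$ with input distribution $\hat Q$. The uniform distribution on $\{1,2\}$ misses a reachable output, so it does not achieve capacity. Thus the capacity exceeds $\log2$, and $G>0$.

Since $W_{\varepsilon,\delta}\ge(1-2\varepsilon)W_{0,\delta}$ entrywise, passing to $\varepsilon>0$ raises $E_0(\rho,Q)$ and $E_{\rm x}(Q,\bar Q,\rho)$ by at most
$$-\log(1-2\varepsilon), \tag{21}$$
uniformly in their arguments.

*The source.* Take $\log2/\log3<t<1$ and $P_V=(\frac{1-p}2,\frac{1-p}2,p)$ with $0<p\le1/3$. Put $\phi(\rho)=\rho\log2-tE_s(\rho)$. Its maximum over $\rho\ge0$ is attained and equals $F(\log2)$. This value is continuous in $p$, vanishes at $p=1/3$, and diverges as $p\to0$. Choose $p$ so that it equals $G$, and let $\rho_0$ be the maximizer.

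Since $H(P_V)\ge\log2$, we have
$$\phi(\rho)\le\min\{G,(1-t)\rho\}. \tag{22}$$
In particular, $\rho_0\ge\rho_*$ when $t$ is close to one.

*The known exponents.* First let $\varepsilon=0$. By (22), $E^{\rm r}\le G+1-t$.

The exponent $E^{\rm mc}$ is a supremum of expressions
$$\lambda g'+(1-\lambda)g''+\phi(\rho),\qquad\rho=\lambda\rho'+(1-\lambda)\rho'',\quad1\le\rho'\le\rho''. \tag{23}$$
Here $g'$ denotes the number $E'_{\rm x}(\mathcal Q,\rho')-\rho'\log2$, which is at most $g(\rho')$, and $g''$ is defined likewise. Let $Q,\bar Q\in\mathcal Q$ attain the outer maxima defining $g',g''$. Put $\tau=(1-t)^{-1/2}$.

If $\rho\le\tau$, then (23) is at most $G+\sqrt{1-t}$. If $\rho'\ge\rho_*$, it is at most $G$. It remains to treat $\rho>\tau$ and $\rho'<\rho_*$.

In that case, (19) with $z=0$ gives $2Q^{\mathsf T}K_{\rho'}Q\ge1-2r+3r^2\ge e^{-2r}$. Hence $g'\le2\rho_*r$. For $t$ close to one, we have $z\ge3/4$ at $\rho''$, so
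$$2\max\{\bar Q^{\mathsf T}K_{\rho''}\bar Q,\ \bar Q^{\mathsf T}K_{\rho''}Q\}\ge1+\max\{\bar u^2,\ r/2-|\bar u|\}\ge1+r^2/16.$$
Also $(1-\lambda)\rho''\ge\tau-\rho_*$. Thus (23) is at most
$$G+\max_{0\le r\le1}\big\{2\rho_*r-(\tau-\rho_*)\log(1+r^2/16)\big\},$$
which tends to $G$ as $t\to1$.

Together with (21) and Theorem 2, this shows that all four known exponents are at most $G+o(1)$ as $t\to1$ and $\varepsilon\to0$. For fixed $t$ close to one, their maximum is positive for small $\varepsilon$, because $\liminf_{\varepsilon\to0}E^{\rm sc}\ge\phi(\rho_0)=G$.

*One class.* Theorem 3, (16), Lagrange duality, the minimax theorem and (2) give
$$E_1^\star\le\sup_{\rho\ge0}\{E_0(\rho)-tE_s(\rho)\}.$$
For $W_{0,1/4}$ we have $E_0(1)=\log2$. Since $E_0(\rho)/\rho$ is nonincreasing, $E_0(\rho)\le\rho\log2$ for $\rho\ge1$. Hence, when $\delta=1/4$, (21) and (22) give $E_1^\star\le G+1-t-\log(1-2\varepsilon)$.

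*Two classes.* Fix $t$ close to one and $\gamma>0$. Assign $Q^\circ=(\frac12,\frac12,0)$ to the types with $R_i\le\log2-\gamma$, and $\hat Q$ to the rest. By (1),
$$F_i\ge G+\rho_0(R_i-\log2). \tag{24}$$
Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $n,i,j$.

Suppose that both types use $Q^\circ$. For each fixed $\rho\ge1$, (15) gives $\Gamma_{ij}\ge\rho\gamma-o(1)$. These terms therefore diverge.

Suppose that both use $\hat Q$. Apply (7) if $\hat\rho\le1$ and (15) otherwise. With (24) and $\rho_0\ge\hat\rho$, we get
$$\Gamma_{ij}\ge\min_{l\in\{i,j\}}\{F_l+G-\hat\rho(R_l-\log2)\}-o(1)\ge2G-\rho_0\gamma-o(1).$$

For the cross terms, write $\hat r=\hat Q(3)$. We first show that
$$\hat r\log\frac1{2\delta}\ge G. \tag{25}$$
Lemma 2, with both source exponents zero and both rates $\log2$, gives $E_{\rm CK}(\log2,\hat Q)\ge G-o(1)$. In (16), take the test channel that fixes letters $1,2$ and sends $3$ uniformly to $\{1,2\}$. Its mutual information is at most $\log2$, and its divergence tends to the left side of (25). This proves (25).

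Now let $Q_i=\hat Q$ and $Q_j=Q^\circ$, which is the only order allowed by (5). Since $\bar X\ne3$,
$$\Phi_{ij}(P)\ge\bar\ell-R_i-H(Y|X)\ge P(Y=3)\log(1/\varepsilon)-2\log3.$$
Thus either $\Phi_{ij}(P)\ge2G$ or $P(Y=3)=o(1)$. In the second case, the event $Y\ne3$ has conditional probability $1-o(1)$ given $X=3$, against $2\delta$ under the channel. So $D\ge\hat r\log\frac1{2\delta}-o(1)$. By (13), (24) and (25),
$$\Phi_{ij}(P)\ge F_i+D\ge2G-\rho_0\gamma-o(1).$$

Since $\gamma$ is arbitrary, $\liminf_{\varepsilon\to0}E_2^\star\ge2G$. Choosing first $t$ close to one and then $\varepsilon$ small completes the proof. ∎

### H. Proof of Theorem 5

Start with $\varepsilon=0$. Now $\rho_*>1$. By (20), $g$ is positive on $[1,\rho_*)$ and vanishes to second order at $\rho_*$. Hence
$$\sigma=\max_{1\le\rho<\rho_*}\frac{g(\rho)}{\rho_*-\rho}$$
is positive and has a largest maximizer $\rho_1<\rho_*$. The line $\Lambda(\rho)=\sigma(\rho_*-\rho)$ dominates $g$ on $[1,\rho_*]$. It meets $g$ at $\rho_1$ and $\rho_*$, and lies strictly above $g$ between them. Moreover $\sigma<\log2$, because $E_{\rm x}$ is strictly increasing.

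Take a Bernoulli$(p)$ source with $p<1/2$, and set $t=\log2/E_s'(\rho_*)$. Then $\phi(\rho)=\rho\log2-tE_s(\rho)$ is strictly concave and peaks at $\rho_*$. As $p\to0$,
$$E_s'(\rho)\sim\frac{p^{1/(1+\rho)}\log(1/p)}{1+\rho},$$
so $\phi'(\rho_1)\to\log2$. Fix $p$ with $\phi'(\rho_1)>\sigma$. The strictly concave function $\Lambda+\phi$ then has its unique maximizer at some $\rho_0\in(\rho_1,\rho_*)$.

The supremum $E^{\rm sc}=\sup_{\rho\ge1}(g+\phi)$ is attained in $[1,\rho_*]$. On that interval $g\le\Lambda$, with strict inequality at $\rho_0$. Therefore
$$E^{\rm sc}<\Lambda(\rho_0)+\phi(\rho_0). \tag{26}$$

For $1\le\rho\le\rho_*$, the optimal distribution in (20) has $u=0$ and $r=(1-2z)/(3-4z)$. With this choice, (19) does not depend on $\bar Q$. By (14), $E^{\rm w}_{\rm x}(\rho)=E_{\rm x}(\rho)$ on this range. Combining the points $\rho_1$ and $\rho_*$ in the concave hull gives
$$E^{\rm w}\ge\Lambda(\rho_0)+\phi(\rho_0).$$

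This lower bound involves only $\nu_{\rho_1}$ and $\nu_{\rho_*}$, which are continuous in $\varepsilon$. By (21) and (26), the inequality $E^{\rm sc}<E^{\rm w}$ persists for small $\varepsilon>0$. Theorem 2 gives $E^{\rm w}\le E^{\rm mc}$. ∎
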